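\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\B}{\mathcal B}

\title{Hidden Convexity in Continuous Decompression Planning\thanks{All results concern an idealised mathematical model. Nothing here should be used to plan a dive.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Marsh's continuous decompression problem, which trades ascent time against integrated normalised oversaturation in $n$ tissue compartments, and we assume a convex terminal risk. Once the gas switch times and the surfacing time are fixed, an exponential change of the depth coordinate makes the problem a convex program, provided an explicit condition holds on the ceilings, the inert fractions and the order of the penalty. The condition places no restriction on $n$, the half times, the initial loading or the rate cap. It holds for quadratic penalties with B\"uhlmann type ceilings on air or nitrox down to 90\,m.

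Under this condition, with a fixed number of gases and polynomially conditioned data, we approximate the whole time/risk frontier in polynomial time. In particular, the scalarised problem has an FPTAS with $n$ part of the input, whereas the previous scheme has $n$ in its exponent. The same holds for all affine ceilings and convex penalties if, in place of the condition, a ceiling ratio and the horizon measured in the fastest half time are bounded.

We also determine where optimal profiles can stop or descend. Suppose that the penalties are powers of exponent at least two, the terminal risk is smooth, and the ceiling slopes are at least the inert fractions. Then a scalarised optimum stops only at the starting depth, a gas switch depth or the exit depth, or on pure oxygen. On a single gas with positive inert fraction, and from a state that is not oversaturated, it never re-descends even when this is allowed. An example shows that, without the hypotheses on penalty and slope, a re-descent within the starting depth can be strictly better.
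\end{abstract}

\section{Introduction}

Dissolved gas models describe a diver by a list of tissue pressures. Each relaxes at its own rate towards the inspired inert pressure and is compared with a ceiling that is affine in depth \cite{Boycott,Workman,Buehlmann}. The list is long: B\"uhlmann's model has sixteen compartments. Choosing the ascent that best balances time against accumulated oversaturation is therefore an optimal control problem in high dimension. Its running cost is built from ratios of tissue pressure to ceiling, and is not jointly convex in depth and tissue state.

Marsh \cite{Marsh} gave this problem a rigorous form, with gas feasibility windows, a rate cap and a terminal risk. That work leaves three basic questions.

The first is whether a global optimum can be approximated efficiently when there are many compartments. The scheme of \cite{Marsh} passes to finite dwell menus and grids the tissue state, at a cost of order $\varepsilon^{-n}$. The second is whether stops are optimal. Staged profiles are shown there to be dense, which does not say whether an optimum is staged. The third is whether monotone ascent follows from the objective. It is derived there for terminal state objectives, but has to be imposed when oversaturation is integrated.

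We answer all three under explicit hypotheses. The main observation concerns the coordinate $\omega=e^{\kappa(y_0-y)}$, where $y$ is ambient pressure and $y_0$ its initial value. The rate cap is linear in $\omega$. Every tissue pressure is convex in $\omega$, and its curvature is large enough to cancel the negative curvature created by dividing by the ceiling. The cancellation takes place separately for each compartment at each instant, so the number of compartments plays no role.

\paragraph{Contributions.}
The terminal risk is assumed convex throughout.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item Under condition \eqref{eq:C}, minimising risk with prescribed gas switch times and surfacing time is a convex program (Theorem~\ref{thm:convex}). This covers bounce and saturation exposures alike.
\item For arbitrary affine ceilings and convex penalties, the risk with these times prescribed is the minimum of a family of convex functionals. The number of parameters depends only on the number of gases, a ceiling ratio, and the horizon times the fastest rate (Theorem~\ref{thm:windows}).
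\item The time/risk frontier up to a given horizon can be approximated with no loss in time and an additive loss in risk (Theorem~\ref{thm:frontier}). Under \eqref{eq:C}, the number of gases replaces $n$ in the exponent. A bounded exponent and polynomial conditioning give an FPTAS for scalarisation with $n$ part of the input (Corollary~\ref{cor:fptas}).
\item For penalties $c_is^p$ with $p\ge2$ and a $C^1$ terminal risk, a scalarised optimum has no stop strictly inside the depth range of a gas whose inert fraction is positive and at most every ceiling slope (Theorem~\ref{thm:nostops}). On a single such gas, the only descent it can make is an immediate one from an oversaturated initial state (Theorem~\ref{thm:monotone}). The latter conclusion fails for general model data (Proposition~\ref{prop:counter}).
\end{enumerate}

\subsection{Notation}

Depth is represented by ambient pressure, in units of the surface pressure.

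\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$y(t)$, $y_0$, $y_e$ & current, starting and exit pressure, with $1<y_e\le y_0$\\
$v$, $\Theta=(y_0-1)/v$ & rate cap and duration of the direct ascent\\
$w\in(0,1)$ & water vapour offset\\
$F$, $q=F(y-w)$ & inert fraction and inspired inert pressure\\
$P_i$, $k_i$, $k_{\max}$ & tissue pressure, rate constant, largest rate constant\\
$M_i(y)=a_i+b_iy$ & ceiling of compartment $i$\\
$S_i=(P_i/M_i-1)_+$ & normalised oversaturation\\
$T$, $R$ & duration and risk of a profile\\
\bottomrule
\end{tabular}
\end{center}

FPTAS stands for fully polynomial time approximation scheme.

\section{Background and related work}

Ascent optimisation goes back at least to Lewis \cite{Lewis}. Later work optimised schedules at a fixed modelled risk \cite{Horn}, applied nonlinear and receding horizon control \cite{Gutvik,Feng}, and developed search and adaptive algorithms \cite{Murphy,DiMuro}. Angelini, Tonetto and Lang \cite{Angelini} compared staged and ceiling following ascents by simulation. Fukui \cite{Fukui} recently proved endpoint criteria for checking that a given schedule respects its gradient factors.

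The closest work is \cite{Marsh}. We take from it the model, the dominance of the minimum inert gas, and the use of nonnegative tissue costates. It proves that the capped problem with prescribed finite dwell menus is NP-hard, and gives an FPTAS for finite menu scalarisation when $n$ is fixed and the data are polynomially conditioned. Our results concern the continuous problem that such menus are introduced to approximate. We know of no earlier global guarantee for it that is polynomial in both $n$ and $1/\varepsilon$.

Convexification by a change of variables is classical; see the survey \cite{Xia}. Geometric programming \cite{DPZ} is the standard example, and convexity with respect to exponential and other generalised means is studied in \cite{Avriel,BenTal}. The logarithmic coordinate of geometric programming does not serve here, because it makes the rate cap nonconvex. Convexity results for positive systems with controlled diagonal rates \cite{Colaneri} use a different mechanism. Enumerating a few linear statistics, as we do with Theorem~\ref{thm:windows}, is a familiar device in low rank optimisation, where it gives approximation schemes for sums of a fixed number of ratios \cite{MittalSchulz}. Our objective has one ratio for every compartment and every instant.

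\section{Model and reduction to timetables}

\subsection{Assumptions}

\begin{assumption}[Gases and kinematics]\label{ass:kin}
The gas alphabet $\mathcal G$ is finite. A gas with inert fraction $F\in[0,1)$ is feasible at $y$ if its oxygen pressure $(1-F)(y-w)$ lies in a given closed interval and its narcotic pressure, a nonnegative multiple of $y-w$, is at most a given bound. Some gas is feasible at every $y\in[1,y_0]$.

A profile consists of a nonincreasing $v$-Lipschitz path $y$ from $y_0$, stopped at the first time $T$ at which $y(T)=1$, and a measurable feasible choice of gas. We require $\dot y=-v$ while $1<y<y_e$, and call this part the exit transit.
\end{assumption}

\begin{assumption}[Tissues and risk]\label{ass:risk}
For $i=1,\dots,n$ we have $k_i,a_i,b_i>0$ and
\[
\dot P_i=k_i(q-P_i),\qquad P_i(0)=P_i^0\ge0 .
\]
The risk is
\[
R=\int_0^T r(y(t),P(t))\,dt+\Psi(P(T)),\qquad r(y,P)=\sum_{i=1}^n\phi_i(S_i).
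\]
The functions $\phi_i$ and $\Psi$ are nonnegative, convex, locally Lipschitz and componentwise nondecreasing, and $\phi_i(0)=0$.
\end{assumption}

These are the assumptions of \cite{Marsh}, with two changes. We allow slopes $b_i>1$. We also require $\Psi$ to be convex, as both $\Psi=0$ and the post-surface functional of \cite{Marsh} are.

The scalarised problem $(\mathbf P_\lambda)$ minimises $J_\lambda=T+\lambda R$ for a given $\lambda>0$. The capped problem minimises $T$ subject to $R\le\rho$. Both have minimisers when feasible \cite{Marsh}.

\begin{definition}[Order of a penalty]
The penalties have \emph{order} $p\ge1$ if $\phi_i(s)=\psi_i(s^p)$ with every $\psi_i$ convex and nondecreasing.
\end{definition}

Every admissible penalty has order $1$, and $c_is^2$ has order $2$. Put $\bar P=\max\{y_0,P_1^0,\dots,P_n^0\}$. Let $L\ge1$ be a Lipschitz constant, in the maximum norm, for $r$ on $[1,y_0]\times[0,\bar P]^n$ and for $\Psi$ on $[0,\bar P]^n$.

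\subsection{Legs and timetables}

Number the gases in order of nonincreasing inert fraction. At each pressure, \emph{select} the feasible gas with the largest number.

\begin{lemma}[Each gas is selected on one interval]\label{lem:legs}
The number of the selected gas does not decrease during ascent. The pressures at which a given gas is selected form an interval, which contains its upper endpoint if it is nonempty.
\end{lemma}

\begin{proof}
Suppose that $g$ is selected at $y$ and that a gas $g'$ with a smaller number is selected at $y'<y$. Since $g$ contains at least as much oxygen as $g'$, it meets the lower oxygen bound at $y'$. It meets both upper bounds there because $y'<y$. Thus $g$ is feasible at $y'$, a contradiction. The endpoint claim follows because feasibility is a closed condition.
\end{proof}

Intersect these intervals first with $[y_e,y_0]$ and then with $(1,y_e)$. The closures of the nonempty pieces are the \emph{legs} $[\beta_j,\beta_{j-1}]$, where
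\[
y_0=\beta_0\ge\dots\ge\beta_G=y_e>\dots>\beta_{G'}=1,\qquad G\le|\mathcal G|,\quad G'\le2|\mathcal G| .
\]
The gas of leg $j$ is feasible on the whole leg. Its inert fraction is denoted by $F_j$, so that $F_1\ge F_2\ge\cdots$.

\begin{definition}[Timetable]
A \emph{timetable} is a vector of slacks $\sigma\in\R_+^G$. Put $\sigma_j=0$ for $j>G$, and
\[
t_0=0,\qquad t_j=t_{j-1}+\frac{\beta_{j-1}-\beta_j}{v}+\sigma_j,\qquad T=t_{G'}=\Theta+\sum_j\sigma_j .
\]
Let $\Y_\sigma$ be the set of nonincreasing $v$-Lipschitz paths on $[0,T]$ with $y(t_j)=\beta_j$ for all $j$. Such a path uses the gas of leg $j$ on $[t_{j-1},t_j)$, and we write $F(t)=F_j$ there.
\end{definition}

Every member of $\Y_\sigma$ is a feasible profile. Conversely, replacing the gas of any profile by the selected gas does not increase $q$, and hence does not increase any $P_i$ or $R$. This is the gas envelope theorem of \cite{Marsh}. The resulting profile lies in some $\Y_\sigma$: let $t_G$ be its last time at $y_e$, and let every other $t_j$ be its first time at $\beta_j$. It therefore suffices to study the sets $\Y_\sigma$.

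For a fixed timetable the tissue pressures are affine in the path:
\begin{equation}\label{eq:kernel}
P_i(t)=e^{-k_it}P_i^0+\int_0^T K_i(t,s)(y(s)-w)\,ds,\qquad
K_i(t,s)=k_iF(s)e^{-k_i(t-s)}\mathbf 1_{s\le t}.
\end{equation}
On a leg with zero slack all members of $\Y_\sigma$ coincide. Let $\B_\sigma\supset\Y_\sigma$ be the set of Borel functions $[0,T]\to[1,y_0]$ that follow this prescribed path on the legs with zero slack. Formula \eqref{eq:kernel} defines $P$ and $R$ on all of $\B_\sigma$.

\section{Structural results}

\subsection{When the problem is convex}

Fix $\kappa>0$ and set
\[
\omega(t)=e^{\kappa(y_0-y(t))}.
\]
The constraint $-v\le\dot y\le0$ becomes $0\le\dot\omega\le\kappa v\omega$. Hence $\Y_\sigma$, like $\B_\sigma$, is a convex set in the coordinate $\omega$.

Call a functional of $y$ \emph{$\kappa$-convex} if it is convex in $\omega$. This means that it is convex in $\tau\in[0,1]$ along every curve
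\[
y^\tau=y_0-\kappa^{-1}\log\bigl((1-\tau)\omega^0+\tau\omega^1\bigr).
\]
With primes denoting derivatives in $\tau$, such a curve satisfies
\begin{equation}\label{eq:geodesic}
y''=\kappa\,(y')^2
\end{equation}
at every time. Its derivatives are bounded uniformly in time, so we may differentiate under integrals. In particular, every nonnegative linear functional of $y$ is $\kappa$-convex.

\begin{lemma}[Convexity of one ratio]\label{lem:ratio}
Fix a time $t$ and $p\ge1$. On $\B_\sigma$ let
\[
M=a+by(t),\qquad P=P_*+\int y\,d\nu,
\]
where $a,b>0$, $P_*$ is a constant, and $\nu$ is a nonnegative measure of mass at most $W$. Suppose that $0<W\le b$ and
\[
\frac{\kappa M}{b}+\frac{W}{\kappa M}\le p+1\qquad\text{for all }M\in[a+b,\,a+by_0].
\]
Then $(P/M-1)_+^p$ is $\kappa$-convex.
\end{lemma}

\begin{proof}
Put $\theta=P/M$ along a curve $y^\tau$. A continuous nonnegative function that is convex on each interval where it is positive has a local support line at every interior point, and is therefore convex. So it suffices to show that $((\theta-1)^p)''\ge0$ where $\theta>1$.

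By \eqref{eq:geodesic} and the Cauchy--Schwarz inequality,
\[
P''=\kappa\int(y')^2d\nu\ge\frac{\kappa}{W}(P')^2,\qquad M''=\frac\kappa b(M')^2 .
\]
Write
\[
u=\frac{\theta'}{\theta},\qquad e=\frac{M'}{M},\qquad X=\frac{\kappa P}{W},\qquad \mu=\frac{\kappa M}{b},\qquad D=\frac{(p-1)\theta}{\theta-1}.
\]
Then $P'/P=u+e$. Differentiating $P=\theta M$ twice gives
\[
\frac{\theta''}{\theta}=\frac{P''}{P}-\frac{M''}{M}-2ue\ge X(u+e)^2-\mu e^2-2ue .
\]
Consequently
\begin{equation}\label{eq:form}
\frac{((\theta-1)^p)''}{p\,\theta(\theta-1)^{p-1}}
=\frac{\theta''}{\theta}+Du^2
\ge (X+D)u^2+2(X-1)ue+(X-\mu)e^2 .
\end{equation}
Since $W\le b$, we have $X\ge\theta\mu$. Thus $X-\mu\ge X(\theta-1)/\theta$, which gives $D(X-\mu)\ge(p-1)X$. The determinant of the quadratic form in \eqref{eq:form} is therefore
\[
X(2-\mu)-1+D(X-\mu)\ \ge\ X(p+1-\mu)-1\ \ge\ X\frac{W}{\kappa M}-1=\theta-1>0 .
\]
As $X+D>0$, the form is positive definite.
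\end{proof}

\begin{theorem}[Hidden convexity]\label{thm:convex}
Let the penalties have order $p$. Fix a timetable $\sigma$ and a number $W>0$ such that $F_j\le W$ whenever $\sigma_j>0$. Suppose that $\kappa>0$ satisfies
\begin{equation}\label{eq:C}
W\le b_i,\qquad
\frac{\kappa M_i(y)}{b_i}+\frac{W}{\kappa M_i(y)}\le p+1
\qquad\text{for all $i$ and }y\in\{1,y_0\}.\tag{C}
\end{equation}
Then $R$ is $\kappa$-convex on $\B_\sigma$. Minimising $R$ over $\Y_\sigma$ is thus a convex program in $\omega$, and every local minimiser in $\Y_\sigma$, for the uniform norm, is a global minimiser in $\Y_\sigma$.
\end{theorem}

\begin{proof}
The expression in \eqref{eq:C} is convex in $M_i$, so the inequality holds for all $y\in[1,y_0]$. In \eqref{eq:kernel}, the legs with zero slack contribute a constant. On the other legs $K_i(t,\cdot)$ has mass at most $W$. By Lemma~\ref{lem:ratio}, $S_i(t)^p$ is $\kappa$-convex for every $i$ and $t$. So is $\psi_i(S_i(t)^p)$, because $\psi_i$ is convex and nondecreasing. Likewise each $P_i(T)$ is $\kappa$-convex, and hence so is $\Psi(P(T))$. Summing over $i$ and integrating over $t$ completes the proof.
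\end{proof}

To interpret \eqref{eq:C}, put $\alpha_i=a_i/b_i$ and suppose that $\varrho=W/\min_ib_i\le1$. It is enough that every $\kappa(y+\alpha_i)$ lie between the two roots of $\mu^2-(p+1)\mu+\varrho$. A suitable $\kappa$ therefore exists whenever
\[
\frac{y_0+\max_i\alpha_i}{1+\min_i\alpha_i}\le\frac{\bigl(p+1+\sqrt{(p+1)^2-4\varrho}\bigr)^2}{4\varrho}.
\]
For $p=2$ the right side always exceeds $6.85$. For $p=1$ and $\varrho=0.79$ it exceeds $2.69$.

\subsection{Arbitrary ceilings and penalties}

When \eqref{eq:C} fails, we reduce the mass $W$ by treating some averages of the path as parameters. Define
\begin{equation}\label{eq:chi}
\kappa_0=\min_i\frac{b_i}{M_i(y_0)},\qquad
\chi=\frac{1}{\kappa_0\min_iM_i(1)},\qquad
\Delta=\frac1{2\chi k_{\max}} .
\end{equation}
We call $\chi$ the \emph{ceiling ratio}. Divide the time interval of each leg with positive slack into as few equal \emph{windows} of length at most $\Delta$ as possible. The number of windows is
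\[
N_w\le G+2\chi k_{\max}T .
\]
Let $\bar y_I$ be the mean of $y$ on a window $I$. For $C\in[1,y_0]^{N_w}$ put
\[
A_{iI}(t)=|I|\inf_{s\in I}K_i(t,s),\qquad
P_i^C(t)=P_i(t)+\sum_IA_{iI}(t)(C_I-\bar y_I),
\]
\[
R_C(y)=\int_0^Tr(y(t),P^C(t))\,dt+\Psi(P(T))+LT\max_I(\bar y_I-C_I)_+ .
\]
An empty maximum is zero.

\begin{theorem}[A finite parameter family of convex programs]\label{thm:windows}
Under Assumptions~\ref{ass:kin} and~\ref{ass:risk} alone, every $R_C$ is $\kappa_0$-convex on $\B_\sigma$, and
\begin{equation}\label{eq:sandwich}
R(y)\le R_C(y)\le R(y)+2LT\max_I|C_I-\bar y_I| .
\end{equation}
In particular, $R=\min_CR_C$.
\end{theorem}

\begin{proof}
The pressure $P_i^C(t)$ depends on $y$ only through the residual kernel, which equals $K_i(t,s)-\inf_IK_i(t,\cdot)\ge0$ for $s\in I$. On a window contained in $[0,t]$ the gas is constant, so the residual is at most
\[
(1-e^{-k_i\Delta})K_i(t,s)\le k_i\Delta\,K_i(t,s).
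\]
These windows carry total residual mass at most $k_i\Delta$. The window containing $t$ carries at most another $k_i\Delta$, and later windows carry none. The residual mass is therefore at most
\[
W:=2k_{\max}\Delta=\kappa_0\min_iM_i(1).
\]
For all $i$ and $y\in[1,y_0]$ we have $W\le\kappa_0M_i(y)\le b_i$. Both fractions in the hypothesis of Lemma~\ref{lem:ratio} are thus at most $1$, and the lemma applies with $p=1$. Hence $r(y(t),P^C(t))$ is $\kappa_0$-convex for every $t$. The other two terms of $R_C$ are convex nondecreasing functions of nonnegative linear functionals of $y$, so they are $\kappa_0$-convex too.

By \eqref{eq:kernel}, $P_i^C(t)$ is a combination of $P_i^0$, the values $y(s)-w$ and the values $C_I-w$, with nonnegative weights of total at most $1$. It therefore lies in $[0,\bar P]$. Since $\sum_IA_{iI}\le1$ and $r$ is nondecreasing and $L$-Lipschitz in $P$,
\[
-L\max_I(\bar y_I-C_I)_+\le r(y,P^C)-r(y,P)\le L\max_I|C_I-\bar y_I| .
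\]
Integration gives \eqref{eq:sandwich}.
\end{proof}

The proofs of Theorems~\ref{thm:convex} and~\ref{thm:windows} are pointwise in $t$. Both theorems therefore remain true when the integral of $r$ is replaced by a Riemann sum.

\subsection{Where stops can occur}

\begin{assumption}[Power penalties]\label{ass:power}
We have $\phi_i(s)=c_is^p$ with $c_i>0$ and $p\ge2$, and $\Psi$ is continuously differentiable.
\end{assumption}

Condition \eqref{eq:C} is not needed in the rest of this section. Under Assumption~\ref{ass:power}, define along a profile
\[
\theta_i=\frac{P_i}{M_i},\qquad \zeta_i=\frac{\partial r}{\partial P_i}=\frac{p\,c_iS_i^{p-1}}{M_i},
\]
\[
\xi_i(t)=e^{-k_i(T-t)}\partial_i\Psi(P(T))+\int_t^Te^{-k_i(s-t)}\zeta_i(s)\,ds\ \ge0 .
\]
We have $\partial_yr=-\sum_ib_i\theta_i\zeta_i$. By \eqref{eq:kernel} and Fubini's theorem, a perturbation $\eta$ of the path that keeps the duration and the gas times fixed satisfies
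\begin{equation}\label{eq:variation}
R(y+\eta)=R(y)+\int_0^TE\eta\,dt+o(\|\eta\|_\infty),\qquad
E=F\sum_ik_i\xi_i-\sum_ib_i\theta_i\zeta_i .
\end{equation}

\begin{lemma}[Drift of the depth gradient]\label{lem:drift}
Under Assumption~\ref{ass:power}, consider a time interval on which $y$ is Lipschitz, not necessarily monotone, and the gas is constant with $F\le\min_ib_i$. There $E$ is Lipschitz, and there is a function $Q\ge0$ such that
\[
\dot E\ge Q\,\dot y+F\sum_ik_i^2\xi_i\qquad\text{almost everywhere.}
\]
\end{lemma}

\begin{proof}
The functions $\theta_i\zeta_i$ are Lipschitz because $p\ge2$. Also $\dot\xi_i=k_i\xi_i-\zeta_i$. It therefore suffices to find $Q_i\ge0$ with
\[
\frac{d}{dt}(-b_i\theta_i\zeta_i)\ge Q_i\dot y+Fk_i\zeta_i\qquad\text{almost everywhere.}
\]
On the set $\{\theta_i\le1\}$ we have $\zeta_i=0$, and the left side vanishes almost everywhere. Take $Q_i=0$ there.

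Where $\theta_i>1$, take $Q_i=\partial_y^2(c_iS_i^p)$, which is nonnegative because $P_i/M_i(y)$ is convex in $y$. Then
\[
\frac{d}{dt}(-b_i\theta_i\zeta_i)
=Q_i\dot y+b_ik_i(P_i-q)\,\zeta_i\left(\frac1{M_i}+\frac{(p-1)\theta_i}{P_i-M_i}\right).
\]
Since $F\le b_i$, we have $q\le M_i$, and so $P_i-q\ge P_i-M_i>0$. The last term is thus at least $(p-1)b_ik_i\zeta_i\ge Fk_i\zeta_i$.
\end{proof}

\begin{lemma}[No spare time after the costate vanishes]\label{lem:idle}
Under Assumption~\ref{ass:power}, suppose that $\xi(t^*)=0$ for some $t^*<T$. Suppose that, for all small $\delta>0$, an admissible modification after $t^*$ shortens the profile by $\delta$. Suppose also that its states $(y,P)$ after $t^*$ lie within $O(\delta)$ of states of the original profile after $t^*$, and that $P(T)$ changes by $O(\delta)$. Then the profile does not minimise $J_\lambda$.
\end{lemma}

\begin{proof}
The equality $\xi(t^*)=0$ forces $\nabla\Psi(P(T))=0$ and $S_i=0$ on $[t^*,T]$ for all $i$. The modification adds running risk $O(\delta^p)$ and terminal risk $o(\delta)$. It therefore changes $J_\lambda$ by $-\delta+o(\delta)$.
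\end{proof}

\begin{theorem}[No interior stops]\label{thm:nostops}
Under Assumption~\ref{ass:power}, let leg $j$ satisfy $0<F_j\le\min_ib_i$. Then no minimiser of $(\mathbf P_\lambda)$ holds for a positive time at a pressure in $(\beta_j,\beta_{j-1})$.

In particular, if $F_1\le\min_ib_i$, a minimiser can stop only at the starting depth, the exit depth, a depth where the selected gas changes, or a depth where the selected gas is pure oxygen.
\end{theorem}

\begin{proof}
We may assume that the minimiser uses the selected gas. Suppose that $y=\hat y\in(\beta_j,\beta_{j-1})$ on a maximal interval $[s-\ell,s+\ell]$ with $\ell>0$.

If $\xi$ vanished at a time inside the hold, deleting a piece of the hold of length $\delta$ after that time would contradict Lemma~\ref{lem:idle}. Hence $\xi\ne0$ inside the hold. By Lemma~\ref{lem:drift}, $E$ is strictly increasing there.

Now tilt the hold:
\[
y_\delta(t)=
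\begin{cases}
\max\{y(t),\hat y+\delta\ell\},&t<s-\ell,\\
\hat y+\delta(s-t),&|t-s|\le\ell,\\
\min\{y(t),\hat y-\delta\ell\},&t>s+\ell .
\end{cases}
\]
For small $\delta$ this path is nonincreasing and $v$-Lipschitz, and it has the same timetable. Outside the hold it differs from $y$ by at most $\delta\ell$. By maximality of the hold, it does so only on a set whose measure tends to zero with $\delta$. Thus \eqref{eq:variation} gives
\[
R(y_\delta)-R(y)=\delta\int_{s-\ell}^{s+\ell}E(t)(s-t)\,dt+o(\delta).
\]
The integral is negative because $E$ is strictly increasing. This contradicts optimality.
\end{proof}

\subsection{When re-descent cannot help}

Fix $y_{\max}\ge y_0$. A \emph{bidirectional profile} follows any $v$-Lipschitz path in $[y_e,y_{\max}]$ from $y(0)=y_0$ to $y(t_e)=y_e$, and then makes the exit transit. Since $J_\lambda\ge T$, the Arzel\`a--Ascoli theorem gives a minimiser in this class when there is one gas.

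\begin{theorem}[Monotone ascent under integrated stress]\label{thm:monotone}
Under Assumption~\ref{ass:power}, suppose there is a single gas, feasible on $[1,y_{\max}]$, with $0<F\le\min_ib_i$. Then every bidirectional minimiser of $J_\lambda$ consists of a possibly empty initial descent at rate $v$, followed by a nonincreasing path.

The initial descent is empty if $y_{\max}=y_0$, or if $P_i^0\le M_i(y_0)$ for all $i$. In either case every minimiser is monotone.
\end{theorem}

\begin{proof}
Let $t^*$ be the first zero of $\xi$, or $T$ if there is none. We first show that $\dot y=-v$ after $t^*$. Otherwise $y(t^*)<1+v(T-t^*)$. For small $\delta$, the path
\[
\min\{y(t),\,1+v(T-\delta-t)\},\qquad 0\le t\le T-\delta,
\]
is then admissible and lies within $v\delta$ of $y$. It agrees with $y$ on $[0,t^*]$, because $y(t)+vt$ is nondecreasing. This contradicts Lemma~\ref{lem:idle}.

Before $t^*$ we have $F\sum_ik_i^2\xi_i>0$. Lemma~\ref{lem:drift} now gives two facts.
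\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $E$ is strictly increasing on every interval on which $\dot y=v$.
\item $\dot y<0$ almost everywhere on $\{E=0\}$, because $\dot E=0$ almost everywhere on that set.
\end{enumerate}

Let $(s_1,s_2)$ be a component of $\{E>0\}\cap(0,t_e)$. The pointwise smallest admissible path with the same end values is
\[
y_-(t)=\max\{y(s_1)-v(t-s_1),\ y_e,\ y(s_2)-v(s_2-t)\}.
\]
Convex combinations of $y$ and $y_-$ on this interval are admissible, so \eqref{eq:variation} forces $y=y_-$ there. The path $y_-$ can increase only on a final subinterval, and only at rate $v$. If it does, then $y(s_2)>y_e$, so $s_2<t_e$ and $E(s_2)=0$. But by (a), $E$ is positive and increasing just before $s_2$. Hence $y$ is nonincreasing on the component.

On a component $(s_1,s_2)$ of $\{E<0\}\cap(0,t_e)$, the same argument gives
\[
y(t)=\min\{y(s_1)+v(t-s_1),\ y_{\max},\ y(s_2)+v(s_2-t)\}.
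\]
This path can increase only on an initial subinterval, and only at rate $v$. If it does, (a) gives $E(s_1)<0$, which forces $s_1=0$.

Together with (b), this shows that $\dot y\le0$ almost everywhere outside an initial descent at rate $v$. Such a descent requires $y_0<y_{\max}$ and $E(0)<0$. If $P_i^0\le M_i(y_0)$ for all $i$, then every $\zeta_i(0)$ vanishes and $E(0)\ge0$.
\end{proof}

The counterexample to monotonicity in \cite{Marsh} starts above its ceiling and goes deeper than the starting depth. The next one does neither. It shows that the hypotheses on penalty and slope in Theorem~\ref{thm:monotone} cannot simply be omitted.

\begin{proposition}[Re-descent within the starting depth]\label{prop:counter}
There is a one compartment, one gas instance with a linear penalty, $F>b_1$, $y_{\max}=y_0$ and $P^0=q(0)=M(y_0)$, in which a bidirectional profile has strictly smaller $J_\lambda$ than the best monotone profile.
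\end{proposition}

\begin{proof}
Take $k=1$, $F=4/5$, $b=2/5$ and $a=2-bw$, so that $M=2+q/2$. Let $y_0=5+w$, $y_e=5/2+w$ and $P^0=4$, and choose feasibility windows that admit the gas throughout. Set
\[
\phi(s)=s,\qquad \Psi(P)=(P-7/2)_+,\qquad \lambda=49 .
\]
The rate cap $v$ will be large.

Before the exit transit, put $u=4-q\in[0,2]$ and $x=4-P$. Then $\dot x=u-x$ and $x(0)=0$. The terminal cost is $49(1/2-x)_+$, and the running cost is
\[
\ell(u,x)=1+49\,\frac{(u-2x)_+}{8-u}.
\]
For $x\in[0,1/2]$ define
\[
f(u,x)=\frac{u-x}{\ell(u,x)},\qquad f^*(x)=\max_{0\le u\le 2}f(u,x),\qquad V(x)=\int_0^x\frac{dx'}{f^*(x')} .
\]
We have $1/16\le f^*\le2$, where the lower bound comes from $u=1$. While $x\le1/2$,
\[
\frac{d}{dt}V(x)=\frac{f}{f^*}\,\ell\le\ell .
\]

For an upper bound, choose a step function $u(x)$ with $f/f^*$ uniformly close to $1$, and follow it until $x=1/2$. Its finitely many depth changes and the exit transit alter the cost by $O(1/v)$. The bidirectional optimum is therefore at most $V(1/2)+o(1)$ as $v\to\infty$.

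For a lower bound, we locate two maximisers of $f$. At $x=0$ we have $1/f=1/u+49/(8-u)$, so the unique maximiser is $u=1$. At $x=1/4$ the unique maximiser is $u=1/2$. Indeed, $f=u-1/4$ for $u\le1/2$, while for $u>1/2$ we have $\ell>4u-1$ and hence $f<1/4$. By continuity, there is $\eta\in(0,1/8)$, independent of $v$, such that $f\le(1-\eta)f^*$ on both sets
\[
\{0\le x\le\eta,\ u\le3/4\},\qquad \{1/4\le x\le1/4+\eta,\ u\ge3/4\}.
\]

Along a monotone profile both $u$ and $x$ are nondecreasing. Let $x_e$ be the value of $x$ at the start of the exit transit, which changes $x$ by only $O(1/v)$. If $x_e<1/4+\eta$, then $V'\le16$ shows that the cost is at least
\[
V(x_e)+49(1/2-x_e)-O(1/v)\ge V(1/2)+33/8-O(1/v).
\]
Otherwise $x$ crosses both intervals of length $\eta$. As $u$ is nondecreasing, one of the crossings takes place entirely within the corresponding set above. There $\ell\ge(1+\eta)\,dV/dt$, and $V$ gains at least $\eta/2$. The terminal cost covers any shortfall $V(1/2)-V(x_e)$ when $x_e<1/2$. The total cost is thus at least $V(1/2)+\eta^2/2-O(1/v)$. Taking $v$ large proves the claim.
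\end{proof}

\section{Approximation with many compartments}

The input consists of rational model data, a rational bound $L$ and a rational horizon $H\ge\Theta$. Let $N$ be its binary length, so that $n\le N$. We assume that $\phi_i$ and $\Psi$ can be evaluated to any number of bits in time polynomial in that number and in $N$. The order $p$ is fixed. Put
\[
B=L(H+1)(v+k_{\max}\bar P).
\]

We use a standard consequence of the ellipsoid method \cite[Section~4.3]{GLS}, applied to a truncated epigraph. A convex Lipschitz function on a unit cube, given by an approximate evaluation oracle, can be minimised to additive error $\delta$ in oracle time polynomial in the dimension, in $\log(1/\delta)$, and in the logarithm of a bound on its values and Lipschitz constant.

\begin{lemma}[Removing slack]\label{lem:trim}
Let $y\in\Y_\sigma$ have $T\le H$, and let $0\le\delta\le\sigma_j$. Obtain $\sigma'$ by decreasing $\sigma_j$ by $\delta$. Then some $\tilde y\in\Y_{\sigma'}$ satisfies $R(\tilde y)\le R(y)+B\delta$.
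\end{lemma}

\begin{proof}
On $[t_{j-1},t_j-\delta]$ set $\tilde y(t)=\min\{y(t),\beta_j+v(t_j-\delta-t)\}$. Keep the earlier legs, and perform the later legs $\delta$ sooner. Since $\delta\le\sigma_j$, this path lies in $\Y_{\sigma'}$.

On leg $j$ the two paths differ by at most $v\delta$, and by \eqref{eq:kernel} so do their tissue pressures. Since $|\dot P_i|\le k_{\max}\bar P$, the tissue pressures at the respective ends of the leg differ by at most $(v+k_{\max}\bar P)\delta$. This difference does not grow along the common remainder of the ascent. The omitted running risk is nonnegative, so the Lipschitz bounds give the claim.
\end{proof}

\begin{theorem}[Approximation of the frontier]\label{thm:frontier}
Under Assumptions~\ref{ass:kin} and~\ref{ass:risk}, define
\[
d=\begin{cases}
G,&\text{if the input includes rational $\kappa>0$ and positive $W\ge F_1$ satisfying \eqref{eq:C}},\\
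2G+2\chi k_{\max}H,&\text{otherwise.}
\end{cases}
\]
For rational $\varepsilon\in(0,1]$ put $\Gamma=2+(G+6)BH/\varepsilon$. A deterministic algorithm running in time $\Gamma^{d}\operatorname{poly}(N,\Gamma,1/\varepsilon)$ lists at most $\Gamma^d$ feasible piecewise linear profiles with the following property. For every feasible profile $\pi$ with $T(\pi)\le H$, some listed profile $\hat\pi$ satisfies
\[
T(\hat\pi)\le T(\pi),\qquad R(\hat\pi)\le R(\pi)+\varepsilon .
\]
\end{theorem}

\begin{proof}
We treat both cases together. In the first case there are no windows and $R_C$ means $R$. In the second we take $\kappa=\kappa_0$ and $p=1$. In both cases $\kappa y_0\le p+1$.

Put $h=\varepsilon/((G+6)B)$, so that $\Gamma=2+H/h$ and $vh\le1$. Enumerate all timetables with $T\le H$ whose slacks are multiples of $h$. For each, enumerate all $C$ with coordinates on a grid of spacing $vh$ in $[1,y_0]$. Since $y_0-1\le vH$, there are at most $\Gamma^d$ pairs $(\sigma,C)$. We compute one profile for each pair.

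\emph{Discretisation.}
Choose rational nodes $0=s_0<\dots<s_m=T$ that include every $t_j$, with gaps $h_l=s_{l+1}-s_l\le h$ and $m\le G'+H/h$. A \emph{node vector} $x=(x_0,\dots,x_m)$ has the prescribed values at the times $t_j$ and on legs with zero slack. Its other entries are free in $[1,y_0]$. It defines a function $y^x\in\B_\sigma$, equal to $x_l$ on $[s_l,s_{l+1})$ within the legs of positive slack.

Let $R^h(x)$ and $R_C^h(x)$ be $R(y^x)$ and $R_C(y^x)$ with the integral of $r$ replaced by its left Riemann sum. By Theorems~\ref{thm:convex} and~\ref{thm:windows}, $R_C^h$ is convex in the variables $\omega_l=e^{\kappa(y_0-x_l)}$, and \eqref{eq:sandwich} holds for $R^h$ and $R_C^h$. The function $R^h$ is $L(H+1)$-Lipschitz in $x$.

Suppose that $x$ lists the node values of some $y\in\Y_\sigma$. Then $|y-y^x|\le vh$, so the tissue pressures of $y$ and $y^x$ differ by at most $vh$. Within one cell, tissue pressures move by at most $k_{\max}\bar Ph$. Hence
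\begin{equation}\label{eq:quadrature}
|R^h(x)-R(y)|\le Bh .
\end{equation}

\emph{The rate cap.}
Define
\[
U(x)=\max_l\max\{0,\ \omega_l-\omega_{l+1},\ \omega_{l+1}-e^{\kappa vh_l}\omega_l\},
\]
which is convex in $\omega$. The logarithm is $1$-Lipschitz on $[1,\infty)$, so each drop $x_l-x_{l+1}$ lies within $U(x)/\kappa$ of the interval $[0,vh_l]$.

Clip each drop to that interval. Then, leg by leg, move the drops in a common direction within their intervals until they again sum to $\beta_{j-1}-\beta_j$. This is possible because $\sigma_j\ge0$. The resulting node vector $\hat x$ satisfies $\|\hat x-x\|_\infty\le2mU(x)/\kappa$, and its linear interpolant $\hat y$ lies in $\Y_\sigma$. Therefore the function
\[
\Phi(x)=R_C^h(x)+\frac{2mL(H+1)}{\kappa}\,U(x)
\]
satisfies $R^h(\hat x)\le\Phi(x)$.

\emph{The convex program.}
The function $\Phi$ is convex in the free variables $\omega_l$, each of which ranges over $[1,e^{\kappa(y_0-1)}]\subset[1,e^{p+1}]$. Rescale this box to the unit cube. There $\Phi$ can be evaluated in polynomial time, and its values and Lipschitz constant have bounds of polynomial bit length. The ellipsoid method, followed by rounding, gives a rational node vector $x$ with $\Phi(x)\le\min\Phi+2Bh$. We list the corresponding profile $\hat y$. By \eqref{eq:quadrature},
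\begin{equation}\label{eq:output}
R(\hat y)\le\min\Phi+3Bh .
\end{equation}

\emph{Correctness.}
Let $\pi$ be feasible with $T(\pi)\le H$. Pass to the selected gas, and use Lemma~\ref{lem:trim} to round each slack down to a multiple of $h$. This gives an enumerated timetable $\sigma$ and a path $y\in\Y_\sigma$ with $T\le T(\pi)$ and $R(y)\le R(\pi)+GBh$.

Let $x^*$ list the node values of $y$, so that $U(x^*)=0$. Choose an enumerated $C$ within $vh$ of the window means of $y^{x^*}$. By \eqref{eq:sandwich} and \eqref{eq:quadrature},
\[
\min\Phi\le R_C^h(x^*)\le R^h(x^*)+2Bh\le R(y)+3Bh .
\]
By \eqref{eq:output}, the profile listed for $(\sigma,C)$ has risk at most $R(\pi)+(G+6)Bh=R(\pi)+\varepsilon$.
\end{proof}

The list approximates every efficient point within the horizon, including points that no scalarisation selects.

\begin{corollary}[FPTAS with $n$ part of the input]\label{cor:fptas}
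Consider a family of instances on which $d$ is bounded by a constant and $B$ and $H$ are bounded by a polynomial in $N$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\lambda/\Theta$ is also polynomially bounded and some minimiser has $T\le H$, then $(\mathbf P_\lambda)$ has an FPTAS.
\item If some profile has $T\le H$ and $R\le\rho-\varepsilon$, then in time $\operatorname{poly}(N,1/\varepsilon)$ one can find a profile with $R\le\rho$ that is at least as fast as every such profile.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:frontier} with accuracy $\varepsilon'=\min\{1,\varepsilon\Theta/(2\lambda)\}$. Estimate each listed risk from above within $\varepsilon'$, which quadrature does in polynomial time. The profile with the least estimated cost has
\[
J_\lambda\le J_\lambda^\star+2\lambda\varepsilon'\le(1+\varepsilon)J_\lambda^\star,
\]
because the optimal value $J_\lambda^\star$ is at least $\Theta$. For (b), use accuracy $\varepsilon/2$ in both steps, and return the fastest listed profile whose estimated risk is at most $\rho$.
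\end{proof}

In (a), any upper bound on the cost $J_\lambda$ of the direct ascent is a valid horizon. Under \eqref{eq:C}, only the number of gases has to be constant; the horizon and the rates may grow polynomially.

\section{Worked instances}

\begin{example}[B\"uhlmann type ceilings]
Suppose that $b_i\ge1$ and $0.2\le a_i/b_i\le0.7$ for all $i$. This range contains the ZH-L16 nitrogen ceilings at sea level; our slope is the reciprocal of B\"uhlmann's coefficient $b$. Take quadratic penalties, gases with $F\le0.79$, and $y_0\le10$, which is a depth of at most 90\,m.

With $W=0.79$ and $\kappa=1/4$, the number $\mu=\kappa M_i/b_i$ lies in $[0.3,2.675]$. The expression in \eqref{eq:C} is at most $\mu+0.79/\mu$, which is below $3$ at both ends of this interval. Hence \eqref{eq:C} holds. On one gas, the sixteen compartment problem is thus a one parameter family of convex programs, indexed by the surfacing time, for every initial loading.
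\end{example}

\begin{example}[The bounce instance of \cite{Marsh}]
That instance has $y_0=4$, quadratic penalties, and
\[
(a_i,b_i)=(0.95,0.60),\quad(0.80,0.55),\quad(0.65,0.50).
\]
Its legs use air, EAN50 and oxygen, with inert fractions $0.79$, $0.5$ and $0$. The schedules considered there traverse the air leg at the rate cap, so $\sigma_1=0$ and we may take $W=0.5$.

With $\kappa=0.3$ we have $\mu\in[0.69,1.68]$, and the expression in \eqref{eq:C} is at most $\mu+1/\mu<3$. The continuous problem with $\sigma_1=0$ is therefore a two parameter family of convex programs.

Theorem~\ref{thm:nostops} applies to the EAN50 leg. Both fixed stop solutions tabulated in \cite{Marsh} hold on that gas at 18, 15, 12 and 9\,m. No minimiser of the continuous problem has any of these four stops.
\end{example}

\section{Distinct inert species and oxygen exposure}

Two extensions in \cite{Marsh} make gas choice nontrivial: separate nitrogen and helium kinetics, and a cumulative oxygen dose. Convexity survives both once the gases are prescribed.

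\begin{proposition}[Convexity for a prescribed gas plan]
Fix $T$ and a piecewise constant gas as a function of time. Let each $P_i$ be the sum of a nitrogen and a helium pressure with separate rates, and let $r$ and $\Psi$ depend on these sums. Suppose that the penalties have order $p$ and that \eqref{eq:C} holds for some positive
\[
W\ge\max_tF_{N_2}(t)+\max_tF_{He}(t).
\]
Then minimising $R$ over the feasible paths is a convex program in $\omega$. This remains true under a cap on a dose whose rate is a convex nondecreasing function of oxygen pressure.
\end{proposition}

\begin{proof}
Gas feasibility and the exit rule confine each $y(t)$, and hence each $\omega(t)$, to an interval. The kernel of $P_i$ is a sum of two nonnegative kernels, with total mass at most $W$. The proof of Theorem~\ref{thm:convex} therefore applies. The dose rate is a convex nondecreasing function of $y(t)$, so the dose is $\kappa$-convex.
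\end{proof}

\section{Conclusion}

With a convex terminal risk and under \eqref{eq:C}, all the nonconvexity of continuous decompression planning lies in the timetable, which has at most one coordinate for each gas. Adding compartments adds convex terms to the objective and no dimensions to the global search. Without \eqref{eq:C}, finitely many averages of the path join the timetable, and their number is still independent of $n$.

For power penalties of exponent at least two, a smooth terminal risk, and slopes at least the inert fraction, one differential inequality governs the shape of scalarised optima. It excludes stops inside any leg with positive inert fraction. On a single such gas it also derives monotone ascent from every initial state that is not oversaturated.

Several restrictions remain. The exponent in the general case can be very large, and we have not shown that the dependence on the number of gases is necessary. The capped guarantee compares against profiles with risk slack $\varepsilon$. Prescribed stop depths and finite dwell menus are not convex constraints in $\omega$, and are not covered. Theorem~\ref{thm:monotone} does not address re-descent across a gas switch.

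\begin{thebibliography}{99}
\bibitem{Angelini} S.~A. Angelini, L.~Tonetto and M.~A. Lang. Ceiling-controlled versus staged decompression: comparison between decompression duration and tissue tensions. \emph{Diving Hyperb. Med.} 52 (2022), 7--15.
\bibitem{Avriel} M.~Avriel. $r$-convex functions. \emph{Math. Programming} 2 (1972), 309--323.
\bibitem{BenTal} A.~Ben-Tal. On generalized means and generalized convex functions. \emph{J. Optim. Theory Appl.} 21 (1977), 1--13.
\bibitem{Boycott} A.~E. Boycott, G.~C.~C. Damant and J.~S. Haldane. The prevention of compressed-air illness. \emph{J. Hygiene} 8 (1908), 342--443.
\bibitem{Buehlmann} A.~A. B\"uhlmann. \emph{Decompression--Decompression Sickness}. Springer, 1984.
\bibitem{Colaneri} P.~Colaneri, R.~H. Middleton, Z.~Chen, D.~Caporale and F.~Blanchini. Convexity of the cost functional in an optimal control problem for a class of positive switched systems. \emph{Automatica} 50 (2014), 1227--1234.
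\bibitem{DiMuro} G.~Di Muro. \emph{Innovations in Decompression Sickness Prediction and Adaptive Ascent Algorithms}. PhD thesis, Duke University, 2023.
\bibitem{DPZ} R.~J. Duffin, E.~L. Peterson and C.~Zener. \emph{Geometric Programming: Theory and Application}. Wiley, 1967.
\bibitem{Feng} L.~Feng, C.~R. Gutvik, T.~A. Johansen, D.~Sui and A.~O. Brubakk. Approximate explicit nonlinear receding horizon control for decompression of divers. \emph{IEEE Trans. Control Syst. Technol.} 20 (2012), 1275--1284.
\bibitem{Fukui} H.~Fukui. Do dive planners keep their own gradient factors? An audit of four open-source decompression codes with Lean-proved endpoint theorems. arXiv:2612.05016, 2026.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Gutvik} C.~R. Gutvik, T.~A. Johansen and A.~O. Brubakk. Optimal decompression of divers: procedures for constraining predicted bubble growth. \emph{IEEE Control Syst. Mag.} 31 (2011), 19--28.
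\bibitem{Horn} B.~J. Horn, G.~C. Wake and T.~G. Anthony. Decompression schedule optimization with an iso-probabilistic risk of decompression sickness. \emph{Aviat. Space Environ. Med.} 77 (2006), 13--19.
\bibitem{Lewis} G.~N. Lewis. A mathematical model for decompression. \emph{Math. Modelling} 4 (1983), 489--500.
\bibitem{Marsh} B.~Marsh. The algorithmic geometry of decompression schedules. arXiv:2510.17551, version dated July 2026.
\bibitem{MittalSchulz} S.~Mittal and A.~S. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. \emph{Math. Program.} 141 (2013), 103--120.
\bibitem{Murphy} F.~G. Murphy. \emph{The Impact of Weighting Marginal DCS Events as Non-Events, Pharmacokinetic Gas Content Models, and Optimal Decompression Schedule Calculation}. PhD thesis, Duke University, 2017.
\bibitem{Workman} R.~D. Workman. \emph{Calculation of Decompression Schedules for Nitrogen--Oxygen and Helium--Oxygen Dives}. NEDU Research Report 6-65, 1965.
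\bibitem{Xia} Y.~Xia. A survey of hidden convex optimization. arXiv:1902.10921, 2019.
\end{thebibliography}

\end{document}
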